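# Differences between Log-Determinants for High-Dimensional Stationary Gaussian Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We evaluate differences between log-determinants of sample covariance matrices of a centered stationary Gaussian series whose dimension is at most a fixed fraction, less than one, of the sample size $n$. We assume that autocorrelations decay geometrically and that no linear combination of the series is nearly deterministic. No sparsity or commutativity is assumed. The Wishart approximation remains valid once each population log-determinant is replaced by the value of a variational problem over scalar filters. Under a further bound on the leverage at each frequency, a concave maximization removes the resulting bias and attains the rate of independent sampling. It also yields an asymptotically standard normal test of Granger non-causality between a fixed number of series and a proportionally large system. For vector autoregressions with well-conditioned spectra, dependence never decreases the leading term of the likelihood ratio statistic for a superfluous lag. It leaves that term unchanged if and only if every power sum of the characteristic roots is $o(n)$. Conditions for the consistency of information criteria follow.

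**Key words:** Canonical correlation analysis, Granger causality, High-dimensional asymptotic framework, Information criterion, Vector autoregression.

## 1. Introduction

Let $z_1,\dots,z_n$ be consecutive observations of a centered stationary Gaussian vector series, and put $Z=(z_1,\dots,z_n)'$ and $S=Z'Z/n$. A subscript $A$ denotes restriction to a set $A$ of coordinates. Our object is

$$\log|S_A|-\log|S_B|.\tag{1}$$

Likelihood ratio statistics for redundancy in canonical correlation analysis (CCA), for the order of a vector autoregression (VAR), and for Granger causality are all built from such differences.

For independent observations, $nS$ is a Wishart matrix. Yanagihara, Hashiyama and Fujikoshi (2014) evaluated log-determinant differences in that case when the dimension $p$ satisfies $p/n\to c<1$. They found that, as $p\to\infty$, the AIC excludes redundant variables in CCA up to $c\approx0.797$. Extensions allow nonnormality (Fukui, 2015) or many regressors (Bai *et al.*, 2018), and Cai *et al.* (2015) treat a single log-determinant. All of these assume independent observations or errors with exogenous regressors. We ask what replaces the Wishart theory for time series, and how inference can be repaired.

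Write $\Gamma(h)=E[z_{t+h}z_t']$, $\Sigma=\Gamma(0)>0$ and $F(\omega)=\sum_h\Gamma(h)e^{-ih\omega}$. Let $\langle f\rangle$ be the average of $f$ over $[-\pi,\pi]$. The model may change with $n$, while $\eta,\rho\in(0,1)$ and $\kappa\ge1$ are fixed.

- **A1 (dimension).** $|A|\le(1-\eta)n$.
- **A2 (dependence).** $\|\Sigma^{-1/2}\Gamma(h)\Sigma^{-1/2}\|\le\kappa\rho^{|h|}$ for all $h$, and $\exp\langle\log u'Fu\rangle\ge u'\Sigma u/\kappa$ for all real $u\ne0$.
- **A3 (leverage).** $\operatorname{tr}\{\Sigma_A^{-1}F_A(\omega)\}\le(1-\eta)n$ for all $\omega$.

The second part of A2 bounds the prediction error of $u'z_t$ from below. Condition A3 is the frequency-wise version of A1, since its left side has average $|A|$. It is needed only for our corrected procedures.

We call a series *regular* if it satisfies the first part of A2 and $F\ge\Sigma/\kappa$. A vector made of a fixed number of lags of a regular series satisfies A2 with other constants (Appendix E), although its spectral density is singular. Unit roots are excluded.

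Order selection in fixed dimension is well understood (Hannan & Quinn, 1979; Nielsen, 2006), and Gonzalo and Pitarakis (2002) observed that the AIC overfits less in larger systems. In proportional dimension, spectral results exist for simultaneously diagonalizable coefficients (Liu *et al.*, 2015) and for lagged white noise (Loubaton, 2016). Cointegration tests have been analyzed around the random walk (Onatski & Wang, 2018; Bykhovskaya & Gorin, 2022). The high-dimensional Granger test of Hecq *et al.* (2023) relies on sparsity. Closest in spirit, Mikusheva and Sølvsten (2025) showed that many weakly exogenous regressors bias least squares, and corrected that bias under limited feedback. We know of no earlier treatment of (1), of order selection, or of Granger testing for dense, noncommuting dynamics in proportional dimension.

Several ingredients come from earlier work. We combine Gaussian integration by parts with the Poincaré inequality as in Hachem *et al.* (2008). Equation (3) below is a time series analogue of the fixed point equation for independent rows with unequal covariances (Wagner *et al.*, 2012). Leverage-based reweighting appears in Niu *et al.* (2025). The determinants in (6) are those of restricted likelihood (Patterson & Thompson, 1971), and our variance estimator adapts an idea of Hartley *et al.* (1969).

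Section 2 states the general theorems, and Section 3 applies them to CCA and VARs. The proofs are collected in the Appendix.

## 2. Main Results

Throughout, $n$ is sufficiently large and $C$ depends only on quantities declared fixed. Weight functions are even, positive and continuous. Put $\Sigma(w)=\langle wF\rangle$. This is the covariance matrix after every coordinate passes through the same scalar filter with squared gain $w$. Define

$$\varphi(N)=-N-(n-N)\log(1-N/n),\qquad \Psi(A)=\min_{\langle w\rangle=1}\big\{\log|\Sigma_A(w)|-n\langle\log w\rangle\big\}.\tag{2}$$

Under A1 and A2 the minimizer $w_A$ is unique, and

$$n/w_A=n-|A|+\operatorname{tr}\{\Sigma_A(w_A)^{-1}F_A\}.\tag{3}$$

We first evaluate (1), for nested and non-nested sets (see Appendix B for the proof).

**Theorem 1** *Suppose that A2 holds and that $A$ and $B$ satisfy A1. Let $r=|A\triangle B|$. Then*

$$\log\frac{|S_A|}{|S_B|}=\varphi(|A|)-\varphi(|B|)+\Psi(A)-\Psi(B)+\xi,\qquad |E[\xi]|+Var[\xi]\le\frac{Cr}{n}.\tag{4}$$

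*If $B\subset A$, then*

$$\Psi(A)-\Psi(B)=\log\frac{|\Sigma_A(w_B)|}{|\Sigma_B(w_B)|}+O(r^2/n).\tag{5}$$

For independent observations, $w_A=1$ and $\Psi(A)=\log|\Sigma_A|$, and $\varphi$ is the Wishart bias. In general, the sample behaves as if the series had been filtered by $w_A$, which depends on the unknown dynamics.

This filtering can be undone without estimating $F$. Let $D_h$ be the $n\times n$ matrix with $(t,s)$ entry $1$ if $t-s=h$ and $0$ otherwise. For $v=\sum v_he^{-ih\omega}$, put $T(v)=\sum v_hD_h$. With $H=\lceil\log^2n\rceil$, define

$$\ell_A(v)=\log\big|Z_A'T(v)^{-1}Z_A/n\big|+\log|T(v)|-\operatorname{tr}T(v)+n,\qquad L_A=\sup_v\ell_A(v).\tag{6}$$

The supremum is over real even trigonometric polynomials of degree at most $H$ with $T(v)>0$. The function $\ell_A$ is concave. We obtain the following result (see Appendix C).

**Theorem 2** *Suppose that A2 holds and that $A$ and $B$ satisfy A3. Let $r=|A\triangle B|$. With probability tending to one, $\ell_A$ has a unique maximizer $\hat v_A$. Moreover,*

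$$L_A-L_B=\log\frac{|\Sigma_A|}{|\Sigma_B|}+O_p\big(\sqrt{r/n}\big).$$

The rate cannot be improved, even for independent observations. Multiplying the variances of $r$ independent coordinates by $1+(rn)^{-1/2}$ moves a nested difference by order $\sqrt{r/n}$, at bounded Kullback–Leibler divergence.

Next, let $B\subset A$ and let $R$ be disjoint from $A$. Writing $\Sigma_{R\cdot B}$ for a conditional covariance matrix, put

$$\delta=\log\frac{|\Sigma_{R\cdot B}|}{|\Sigma_{R\cdot A}|},\qquad \hat\delta=L_{B\cup R}-L_B-L_{A\cup R}+L_A.$$

To studentize $\hat\delta$, let $\hat M_A=V^{-1}-V^{-1}Z_A(Z_A'V^{-1}Z_A)^{-1}Z_A'V^{-1}$ with $V=T(\hat v_A)$, and define $\hat M_B$ likewise. Set

$$U=Z_R(Z_R'\hat M_BZ_R)^{-1/2},\qquad W_0=\hat M_BU,\qquad W_1=(\hat M_B-\hat M_A)U.$$

Let $\Lambda$ have entries $\Lambda_{hl}=\operatorname{tr}(\hat M_BD_h\hat M_BD_l')/n$ for $|h|,|l|\le H$, and put

$$\hat\sigma^2=\frac2n\Big|\sum_{h,l}(\Lambda^{-1})_{hl}\operatorname{tr}\{(W_1'D_hW_1)(W_0'D_lW_0)'\}\Big|.$$

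These quantities exist with probability tending to one, and the following theorem holds (see Appendix D).

**Theorem 3** *Suppose that A2 holds, $A\cup R$ satisfies A3, $|R|\ge1$ is fixed, and $|A\setminus B|\ge\eta n$. If $\delta=0$, then*

$$\hat\delta/\hat\sigma\xrightarrow{d}N(0,1).$$

*The resulting one-sided test has power tending to one whenever $\sqrt n\,\delta/\log n\to\infty$.*

Condition A3 is a real restriction for persistent series. We do not determine the attainable rate when it fails.

## 3. Application

### 3.1. Redundancy in CCA

Let $z_t=(x_t',y_t')'$ satisfy A2, where $x_t$ has fixed dimension $q$, $y_t$ has dimension $p$, and $p/n\to c\in(0,1)$. Let $j$ be a subset of the coordinates of $x_t$, with complement $\bar j$. Applying Theorem 1 with the base sets $\emptyset$ and $y$ gives

$$\log\frac{|S_{y\cdot j}|}{|S_{y\cdot x}|}=-|\bar j|\log(1-p/n)+\log\frac{|\Sigma_{\bar j\cdot j}|}{|\Sigma_{\bar j\cdot(j,y)}(w_y)|}+O_p(n^{-1/2}).\tag{7}$$

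For independent observations, the second term is the quantity $\delta_j=\log(|\Sigma_{y\cdot j}|/|\Sigma_{y\cdot x}|)$ of Yanagihara *et al.* (2014). Under dependence it need not vanish when $\delta_j=0$.

For example, let $q=1$, and let all coordinates be independent with spectral density $f=(1-a^2)/|1-ae^{i\omega}|^2$. Put $b=(1+a^2)/(1-a^2)$. By (3), $(1-p/n)w_y$ tends to $g=1/(1+\lambda f)$, where

$$c=\langle1-g\rangle=\lambda(1+2b\lambda+\lambda^2)^{-1/2}.$$

For $j=\emptyset$, the limit of (7) is $-\log t$, where $t=\langle fg\rangle=c/\lambda$ solves $t^2+2bct+c^2=1$. The AIC therefore selects the redundant variable with probability tending to one if

$$2bc>(1-c^2)e^{2c}-e^{-2c}.$$

At $a=0$ this gives the threshold $0.797$. The right side equals $4c-c^2+\frac23c^3$ plus negative terms, so it is less than $4c$. Hence for $a^2\ge1/3$ the AIC fails at every $c\in(0,1)$.

### 3.2. The Order of a Vector Autoregression

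One might expect the Wishart theory to return once enough lags are included to make the errors independent. It generally does not.

Let $y_t$ be a regular $p$-dimensional series observed for $1-\bar k\le t\le n$. Here $\bar k$ is fixed and $p/n\to c$, with $0<c<1/(\bar k+1)$. Let $\hat\Omega_k$ be the residual covariance matrix of the least squares VAR($k$) fit on $t=1,\dots,n$. Let $\Psi_m$ be the value of (2) for $m$ consecutive vectors $y_t$, with $\Psi_0=0$. For $0\le k<\bar k$, Theorem 1 gives

$$\log\frac{|\hat\Omega_k|}{|\hat\Omega_{k+1}|}=b_k+\pi_k+O_p(1),\tag{8}$$

where

$$b_k=2\varphi((k+1)p)-\varphi(kp)-\varphi((k+2)p),\qquad \pi_k=2\Psi_{k+1}-\Psi_k-\Psi_{k+2}.$$

The term $b_k$ is the null value under Wilks' lambda distribution.

If $y_t$ is a causal VAR of order $k_*$, let $\lambda_1,\dots,\lambda_{k_*p}$ be the eigenvalues of its companion matrix. Put $a_h=\sum_i\lambda_i^h$ and $\theta^2=\sum_{h\ge1}(a_h/n)^2$. The next theorem describes the extra term in (8) (see Appendix E).

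**Theorem 4** *In the setting of this subsection, $\pi_k\ge0$. If $y_t$ is a VAR of order $k_*\le k<\bar k$, then*

$$\pi_k\le C\min\{p^3/n^2,\ n\theta^2\},$$

*and $\pi_k=o(n)$ if and only if $a_h=o(n)$ for every fixed $h\ge1$.*

Thus first-order validity of the Wishart theory is decided by the characteristic roots alone, whatever the eigenvectors and the error covariance. It fails for $y_t=ay_{t-1}+\varepsilon_t$ with any fixed $0<|a|<1$. The consequences are as follows (see Appendix F).

**Corollary 1** *In the same setting, let $y_t$ be a VAR of order $k_*\le\bar k$.*

1. *Suppose that $\liminf\theta>0$ and $k_*\le k<\bar k$. The test of order $k$ against $k+1$, calibrated by Wilks' distribution at any fixed level, rejects with probability tending to one. There is also a scalar moving average series $x_t$, independent of $y$, for which the test of adding $x_{t-1}$ to the VAR($k$) does the same.*
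2. *Put $d(k)=\alpha_nkp^2/n-\sum_{i<k}(b_i+\pi_i)$. The criterion $n\log|\hat\Omega_k|+\alpha_nkp^2$ is consistent if $d(k)-d(k_*)\to\infty$ for all $k\ne k_*$. It selects $k_*$ with probability tending to zero if $d(k)-d(k_*)\to-\infty$ for some $k$.*
3. *There is $c_0(\kappa,\rho,\bar k)>0$ such that, for $c<c_0$, the probability that the AIC ($\alpha_n=2$) overfits tends to zero.*

Since $\pi_k\ge0$, the terms $b_k$ alone give a region of failure common to all regular VARs. For $k_*=1$ and $\bar k=2$, the AIC fails whenever $0.241\le c<1/3$.

### 3.3. Corrected Criteria and Granger Causality

Replacing each log-determinant by (6) restores consistency (see Appendix F).

**Corollary 2**

1. *In Section 3.1, assume A3 for $z_t$, and let $j_*$ be the smallest set with $\delta_{j_*}=0$. The minimizer of $L_{j\cup y}-L_j+\alpha_n|j|$ is consistent for $j_*$ if $\sqrt n\,\alpha_n\to\infty$ and $\min_{j\not\supseteq j_*}\delta_j/\alpha_n\to\infty$.*
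2. *For the VAR in Corollary 1, assume A3 for $(y_t,\dots,y_{t-\bar k})$. Let $B_k$ consist of the first $k$ lags, and put $\Omega_k=\Sigma_{y_t\cdot B_k}$. The minimizer of $L_{B_k\cup y_t}-L_{B_k}+\alpha_nk$ is consistent for $k_*$ if $\alpha_n\to\infty$ and, when $k_*\ge1$, $\alpha_n^{-1}\log(|\Omega_{k_*-1}|/|\Omega_{k_*}|)\to\infty$.*

In part 2 the penalty may diverge arbitrarily slowly, whereas that of the AIC is of order $n$ on this scale. If all $|\lambda_i|\le\varrho<1$, then (E.2) shows that A3 holds when

$$p\{\bar k+1+2k_*\varrho/(1-\varrho)\}\le(1-\eta)n.$$

Finally, let $(x_t',y_t')'$ be a regular VAR of order at most $\bar k$, with $x_t$ of fixed dimension and $p\ge\eta n$. Use $\bar k$ lags and choose the sets as follows.

| Direction | $R$ | $B$ | $A\setminus B$ |
|---|---|---|---|
| $x\to y$ | lags of $x$ | lags of $y$ | $y_t$ |
| $y\to x$ | $x_t$ | lags of $x$ | lags of $y$ |

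Then $\delta$ is the measure of Geweke (1982) computed with $\bar k$ lags, and $\delta=0$ is Granger non-causality. Under A3, Theorem 3 gives a test of asymptotically exact size in either direction.

## Appendix

### A. Preliminary Lemmas

A random scalar or matrix is $\mathcal O(\epsilon)$ if its operator norm divided by $\epsilon$ has bounded moments of every fixed order. We write $\|\cdot\|_F$ for the Frobenius norm and $\|f\|_2^2=\langle f^2\rangle$.

Condition A2 passes to subvectors and is invariant under nonsingular linear maps. For a chain of nested sets, a triangular transformation makes $\Sigma=I$. It changes each of $\log|S_A|$, $\Psi(A)$ and $\ell_A$ by $-\log|\Sigma_A|$. We use this normalization, so $\|F\|\le C$. In this section we fix one set of size $N\le(1-\eta)n$ and drop its subscript.

For a weight $v\ge\eta$, put

$$J(g)=\log|\Sigma(g)|+n\langle vg-1-\log g\rangle,\qquad e(g)=1/g-v-\operatorname{tr}\{\Sigma(g)^{-1}F\}/n.$$

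**Lemma A.1** *If $e(g)=0$, then $g$ is the unique minimizer of $J$. If also $g$ and $\tilde g$ lie between positive constants, then*

$$n\|\tilde g-g\|_2^2/C\le J(\tilde g)-J(g)\le Cn\|e(\tilde g)\|_2^2.\tag{A.1}$$

*For $v=1$, such a $g$ exists and lies between positive constants. It equals $(1-N/n)w_A$, and $J(g)=\varphi(N)+\Psi(A)$.*

*Proof.* The second derivative of $\log|\Sigma(ge^{s\psi})|$ at $s=0$ is

$$\operatorname{tr}\big[\Sigma(g)^{-1}\{\Sigma(g\psi^2)-\Sigma(g\psi)\Sigma(g)^{-1}\Sigma(g\psi)\}\big].$$

It is nonnegative, because the matrix in braces is a Schur complement of $\langle g(1,\psi)'(1,\psi)\otimes F\rangle\ge0$. As a function of $\log g$, $J$ therefore has second derivative at least $n\langle vg\psi^2\rangle$. Its gradient is $-nge(g)$. This proves uniqueness and (A.1).

Let $v=1$, and consider

$$\operatorname{tr}\{Q\Sigma(g)\}-\log|Q|-N+n\langle g-1-\log g\rangle,\qquad Q>0.$$

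Minimizing over $Q$ gives $J(g)$. Minimizing over $g$ gives $n\langle\log\{1+\operatorname{tr}(QF)/n\}\rangle-\log|Q|-N$. The average here is nonnegative and, by A2, at least $\log\{\|Q\|/(\kappa n)\}$. Since $n>N$, the minimum over $Q$ is attained. The corresponding $g$ satisfies $e(g)=0$.

It follows that $g\le1$, and averaging $ge(g)=0$ gives $\langle g\rangle=1-N/n\ge\eta$. For a unit vector $u$, we have $u'Fu\le C$ and $\langle\log u'Fu\rangle\ge-\log\kappa$. Hence $\{u'Fu<\epsilon\}$ has normalized measure at most $\eta/2$ for a constant $\epsilon>0$. Thus $\Sigma(g)\ge(\epsilon\eta/2)I$ and $g\ge1/C$. Finally, for $\langle w\rangle=1$, minimizing $J(\lambda w)$ over $\lambda>0$ gives $\varphi(N)+\log|\Sigma(w)|-n\langle\log w\rangle$. This yields the last assertion and (3). ∎

**Lemma A.2** *Let $X=Z/\sqrt n$. Then $X=\mathcal O(1)$ and $(X'X)^{-1}=\mathcal O(1)$.*

*Proof.* The covariance matrix of $\operatorname{vec}X$ is at most $(C/n)I$. Adding an independent Gaussian matrix gives one with independent $N(0,C/n)$ entries, so Jensen's inequality yields $E\|X\|^n\le C^n$.

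For a unit vector $u$, the covariance determinant of $Zu$ is a product of $n$ prediction variances. Each is at least $1/\kappa$ by A2 and Kolmogorov's formula. Hence $P(\|Xu\|\le t)\le(Ct)^n$. For $t<1$, put $a=t^{-\eta/2}$ and take a $(t/a)$-net of the unit sphere. The smallest singular value satisfies

$$P(s_{\min}(X)\le t)\le(3a/t)^N(Ct)^n+(C/a)^n\le(Ct^{\eta/2})^n.\qquad∎$$

We use two standard Gaussian facts. The first is the Poincaré inequality in $L^m$: if $\|\nabla f(X)\|_F=\mathcal O(\epsilon)$, then $f-Ef=\mathcal O(\epsilon/\sqrt n)$. The second is integration by parts: $E[\lambda(X)f(X)]=E[\lambda(\tilde X)\,df[\tilde X]]$, where $\lambda$ is linear and $\tilde X$ is an independent copy of $X$. Both apply below. Indeed, $\operatorname{tr}(X'X)^{-1}$ is rational and integrable, so almost every coordinate line in the underlying Gaussian space misses its poles.

Averaging over $\tilde X$ gives

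$$\tilde E[\tilde X'W\tilde X]=\mathcal A(W):=\frac1n\sum_h\operatorname{tr}(WD_h')\Gamma(h),\qquad \tilde E[\tilde XW\tilde X']=\mathcal B(W):=\frac1n\sum_h\operatorname{tr}\{W\Gamma(h)'\}D_h.$$

Both maps are bounded in the operator and Frobenius norms. The other two contractions are

$$\tilde E[\tilde X'W\tilde X']=\frac1n\sum_h\Gamma(h)W'D_h,\qquad \tilde E[\tilde XW\tilde X]=\frac1n\sum_hD_hW'\Gamma(h).\tag{A.2}$$

Their norms are at most $C\|W\|/n$.

Let $V$ be a deterministic matrix with $\|V\|\le C$ and $V+V'\ge\eta I$. Define

$$\begin{pmatrix}V&X\\X'&O\end{pmatrix}^{-1}=\begin{pmatrix}M&K\\K^\circ&-G\end{pmatrix}.$$

Then $G=(X'V^{-1}X)^{-1}$, $K=V^{-1}XG$ and $M=Z_\perp(Z_\perp'VZ_\perp)^{-1}Z_\perp'$. Here the columns of $Z_\perp$ are an orthonormal basis of the orthogonal complement of the columns of $Z$. If $V$ is symmetric, $K^\circ=K'$. All four blocks are $\mathcal O(1)$, and

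$$\begin{aligned}dM&=-K\,dX'M-M\,dX\,K^\circ,& dG&=-G\,dX'K-K^\circ dX\,G,\\ dK&=M\,dX\,G-K\,dX'K,& dK^\circ&=G\,dX'M-K^\circ dX\,K^\circ.\end{aligned}\tag{A.3}$$

Integrate by parts in $X'K=I$ and $VM+XK^\circ=I$. By (A.2), both $E[\mathcal A(M)G]$ and $E[\{V+\mathcal B(G)\}M]$ equal $I+O(1/n)$. By the Poincaré inequality, $\operatorname{tr}(MD_h')/n$ fluctuates by $\mathcal O(1/n)$ and $\operatorname{tr}\{G\Gamma(h)'\}/n$ by $\mathcal O(\rho^{|h|}/n)$. With bars denoting expectations, we obtain

$$\mathcal A(\bar M)\bar G=I+O(1/n),\qquad\{V+\mathcal B(\bar G)\}\bar M=I+O(1/n).\tag{A.4}$$

**Lemma A.3** *Let $V=T(v)$, where $v\ge\eta$ and $\sum(1+|h|)|v_h|\le C$. Suppose that $e(g)=0$ and $g$ lies between positive constants. Then*

$$\bar G=\Sigma(g)^{-1}+O(1/n),\qquad \operatorname{tr}(MD_h')/n=g_h+\mathcal O((1+|h|)/n).$$

*Also, $u_1'(G-\bar G)u_2=\mathcal O(n^{-1/2})$ for deterministic unit vectors $u_1,u_2$.*

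*Proof.* Put $a=v+\operatorname{tr}(\bar GF)/n$ and $\tilde g=1/a$. By (A.4), $\bar M=T(a)^{-1}+O(1/n)$. Comparison with doubly infinite Toeplitz matrices shows that $I-T(a)T(\tilde g)$ has trace norm at most $\|\tilde g\|_\infty\sum|h||a_h|\le C$. Hence

$$\operatorname{tr}(\bar MD_h')/n=\tilde g_h+O((1+|h|)/n),\qquad\mathcal A(\bar M)=\Sigma(\tilde g)+O(1/n).$$

The first equation in (A.4) gives $\bar G=\Sigma(\tilde g)^{-1}+O(1/n)$, so $e(\tilde g)=O(1/n)$. By (A.1), $\|\tilde g-g\|_2=O(1/n)$. The fluctuation bounds follow from (A.3) and the Poincaré inequality. ∎

**Lemma A.4** *With probability tending to one, $\|Z_\perp'TZ_\perp\|_F^2\ge(n/C)\sum t_h^2$ for all $T=\sum_{|h|\le H}t_hD_h$ with real coefficients.*

*Proof.* By (A.4), $\bar M$ and $\mathcal A(\bar M)$ have bounded inverses, and

$$V=\bar M^{-1}-\mathcal B(\mathcal A(\bar M)^{-1})+O(1/n).$$

Take $\|T\|\le1$ and $\epsilon=n^{-1/2}$, and compare $V=I$ with $V=I+\epsilon T$. The corresponding matrices $M$ are $P=Z_\perp Z_\perp'$ and $P-\epsilon PTP+O(\epsilon^2)$. Subtracting the two identities gives $\|T\|_F\le C\|E[PTP]\|_F+C$.

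Now let $\sum t_h^2=1$, so that $\|T\|^2\le2H+1$ and $\|T\|_F^2\ge n-H$. Rescaling gives $E\|PTP\|_F^2\ge n/C$. The coefficients $\operatorname{tr}(PD_hPD_l')$ of this quadratic form fluctuate by $\mathcal O(1)$. Its matrix therefore differs from its mean by $O_p(H)=o_p(n)$. ∎

### B. Proof of Theorem 1

By passing through $A\cap B$, we may assume $B\subset A$. Take $v=1$, and let $g_A,g_B$ minimize $J_A,J_B$.

For $g$ between positive constants, $\Sigma_A(g)^{-1}-\Sigma_B(g)^{-1}\oplus O$ has rank $r$ and bounded norm. Hence $e_A(g)-e_B(g)=O(r/n)$. In particular, $e_A((1-|A|/n)w_B)=O(r/n)$, and (A.1) gives (5).

Suppose first that $A=B\cup\{i\}$. Then (1) equals $-\log G_{ii}$, with $G$ formed from $A$. Since $1/G_{ii}\le\|X\|^2$, Taylor's formula and Lemma A.3 give

$$E[-\log G_{ii}]=-\log\{\Sigma_A(g_A)^{-1}\}_{ii}+O(1/n)=J_A(g_A)-J_B(g_A)+O(1/n).$$

By (A.1), $J_B(g_A)=J_B(g_B)+O(1/n)$. Adding the coordinates one at a time proves $E[\xi]=O(r/n)$.

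The gradient of (1) is $2X_A(S_A^{-1}-S_B^{-1}\oplus O)$. It has rank $r$, so its Frobenius norm is $\mathcal O(\sqrt r)$. The Poincaré inequality bounds the variance. ∎

### C. Proof of Theorem 2

The left side of A3 increases with the set, so we may again assume $B\subset A$. Put

$$v_A=1-\operatorname{tr}(\Sigma_A^{-1}F_A)/n\in[\eta,1].$$

For this weight, $g=1$ solves $e(g)=0$. Let $M_A,K_A,G_A$ be formed from $A$ and $V=T(v_A)$. Lemma A.3 gives

$$\bar G_A=I+O(1/n),\qquad\operatorname{tr}(M_AD_h')=n1_{\{h=0\}}+\mathcal O(1+|h|).\tag{C.1}$$

The formula for complementary minors yields

$$\ell_A(v)=\log|S_A|+\log|Z_\perp'T(v)Z_\perp|-\operatorname{tr}T(v)+n,$$

which is concave. In a symmetric direction $T$, its first derivative is $\operatorname{tr}(MT)-\operatorname{tr}T$. Its second derivative is

$$-\operatorname{tr}(MTMT)\le-\|Z_\perp'TZ_\perp\|_F^2/\|T(v)\|^2.$$

Truncating $v_A$ at degree $H$ changes it by $O(\rho^H)$, which is smaller than every power of $1/n$. By (C.1), the gradient at the truncation, with respect to the Fourier coefficients, has length $O_p(H^{3/2})$. By Lemma A.4, with probability tending to one the Hessian is at most $-(n/C)I$ on a ball of radius $1/(C\sqrt H)$ around that point. Concavity then gives a unique global maximizer, and

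$$\|T(\hat v_A)-T(v_A)\|=O_p(H^2/n),\qquad L_A=\ell_A(v_A)+O_p(H^3/n).\tag{C.2}$$

Taylor's formula and (C.1) also give, for real even $f$,

$$\ell_A(v_A+f/n)=\ell_A(v_A)+\mathcal O(1/n)\quad\text{if }\sum(1+|h|)|f_h|\le C.\tag{C.3}$$

Now write

$$\ell_A(v_A)-\ell_B(v_B)=\{\ell_A(v_A)-\ell_B(v_A)\}+\{\ell_B(v_A)-\ell_B(v_B)\}.$$

If $A=B\cup\{i\}$, the first bracket is $-\log(G_A)_{ii}$ and has mean $O(1/n)$. The second is $\mathcal O(1/n)$ by (C.3), since $v_A=v_B-F_{ii}/n$. Telescoping shows that the left side has mean $O(r/n)$ for general $r$.

The gradient in $X$ of the first bracket has rank $r$ and norm $\mathcal O(1)$. That of the second is twice the difference of two matrices $K$ whose weights differ by $O(r/n)$. Its Frobenius norm is therefore $\mathcal O(r/\sqrt n)$. The total variance is $O(r/n)$, and (C.2) completes the proof. ∎

### D. Proof of Theorem 3

If $\delta=0$, the population residuals of $z_R$ on $z_B$ and on $z_A$ coincide. Replace $z_R$ by this residual, standardized, and whiten $z_A$ triangularly. Then $\Sigma=I$, while $\hat\delta$ and $\hat\sigma$ are unchanged. Put $s(h)=\Gamma_{RR}(h)$ and $\Delta=M_B-M_A$. The maps $\mathcal A$ and $\mathcal B$ now refer to $A\cup R$, with smaller matrices padded by zeros.

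**Step 1: reduction to a quadratic form.** Apply Lemma A.3 and (C.1) to $B\cup R$. Since $v_{B\cup R}-v_B=O(1/n)$, block inversion gives the first two relations below. The third follows from (C.1) for $B$:

$$X_R'M_BX_R=I+\mathcal O(n^{-1/2}),\quad \Gamma_{RB}(h)K_B'X_R=\mathcal O(\rho^{|h|}n^{-1/2}),\quad\mathcal A(M_B)=I+\mathcal O(1/n).\tag{D.1}$$

The same relations hold with $A$ in place of $B$. By (C.2) and (C.3),

$$L_{B\cup R}-L_B=\log|X_R'M_BX_R|+O_p(H^3/n),$$

and likewise for $A$. Therefore

$$\hat\delta=Y+O_p(H^3/n),\qquad Y=\operatorname{tr}(X_R'\Delta X_R).$$

**Step 2: a Stein identity.** Let $\psi$ be bounded with bounded derivative. Integrating by parts in the first factor $X_R$ gives

$$E[Y\psi(Y)]=E\big[\operatorname{tr}\{\tilde X_R'\,d(\Delta X_R)[\tilde X]\}\psi(Y)\big]+E\big[\operatorname{tr}(\tilde X_R'\Delta X_R)\,dY[\tilde X]\,\psi'(Y)\big].\tag{D.2}$$

By (A.2), (A.3) and (D.1),

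$$\tilde E\big[\tilde X_R'\,d(M_BX_R)[\tilde X]\big]=\mathcal A(M_B)_{RR}-\mathcal A(M_B)_{RB}K_B'X_R+\mathcal O(1/n)=I+\mathcal O(1/n).$$

The term from $A$ is the same. After averaging over $\tilde X$, the coefficient of $\psi(Y)$ in (D.2) is thus $\mathcal O(1/n)$. Next,

$$\tfrac12dY[\tilde X]=\operatorname{tr}(X_R'\Delta\tilde X_R)-\operatorname{tr}(X_R'M_B\tilde X_BK_B'X_R)+\operatorname{tr}(X_R'M_A\tilde X_AK_A'X_R).$$

The last two terms contribute $\mathcal O(n^{-3/2})$ to the coefficient of $\psi'(Y)$, by the middle relation in (D.1). That coefficient is therefore $\tau+\mathcal O(n^{-3/2})$, where

$$\tau=\frac2n\sum_h\operatorname{tr}\{X_R'\Delta D_h\Delta X_R\,s(h)'\}.$$

Put $\sigma^2=E[\tau]$. The Poincaré inequality gives $\tau=\sigma^2+\mathcal O(n^{-3/2})$. Step 4 shows that $\liminf n\sigma^2>0$. Applying (D.2) to $\psi(\cdot/\sigma)$ then yields

$$E[(Y/\sigma)\psi(Y/\sigma)-\psi'(Y/\sigma)]=O(n^{-1/2})(\|\psi\|_\infty+\|\psi'\|_\infty).$$

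The total variation distance to $N(0,1)$ is at most the supremum of the absolute value of this expectation over $\|\psi\|_\infty,\|\psi'\|_\infty\le2$ (Nourdin & Peccati, 2012, chap. 3). Hence $Y/\sigma\xrightarrow{d}N(0,1)$.

**Step 3: residual autocovariances.** Let the subscripts $1$ and $2$ each stand for $A$ or $B$. We claim that, uniformly in $h$,

$$X_R'M_1D_hM_2X_R=\frac1n\sum_l\operatorname{tr}(M_1D_hM_2D_l')s(l)+\mathcal O(n^{-1/2}).\tag{D.3}$$

Integrate by parts in the first $X_R$. Differentiating the last $X_R$ gives the expectation of the displayed sum. Apart from terms covered by (A.2), differentiating $M_1$ and $M_2$ gives

$$-\mathcal A(M_1)_{R1}K_1'D_hM_2X_R\quad\text{and}\quad-\mathcal A(M_1D_hM_2)_{R2}K_2'X_R.$$

Both are $\mathcal O(n^{-1/2})$ by (D.1). Both sides of (D.3) fluctuate by $\mathcal O(n^{-1/2})$, which proves the claim.

**Step 4: the variance does not degenerate.** Put $m_{hl}=E[\operatorname{tr}(\Delta D_h\Delta D_l')]/n$. By (D.3),

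$$n\sigma^2=2\sum_{h,l}m_{hl}\operatorname{tr}\{s(l)s(h)'\}+o(1).\tag{D.4}$$

Since $T(v_1)+\mathcal B(G_1)=I+\mathcal O(1/n)$, we have

$$M_1=I+\mathcal B(G_1)M_1-X_1K_1'+\mathcal O(1/n).$$

Multiply by $D_hM_2D_l'$ and integrate by parts in $X_1$. The terms containing $\mathcal B(G_1)$ cancel, leaving

$$E\operatorname{tr}(M_1D_hM_2D_l')=E\operatorname{tr}(D_hM_2D_l')+E\operatorname{tr}\{\mathcal B(K_1'D_hK_2)M_2D_l'\}+O(1).$$

By (C.1), $\operatorname{tr}(D_jM_2D_l')=n1_{\{j=l\}}+\mathcal O(1+|j|+|l|)$. The coefficient of $D_j$ in $\mathcal B(K_1'D_hK_2)$ is $\mathcal O(\rho^{|j|})$. The terms $n1_{\{h=l\}}$ cancel on forming $\Delta$. Since $m_{hl}=m_{lh}$, it follows that

$$\limsup_n|m_{hl}|\le C\rho^{\max(|h|,|l|)}.\tag{D.5}$$

Let $f_j$ be orthonormal eigenvectors of the cyclic shift, with eigenvalues $e^{i\omega_j}$. Its $h$th power differs from $D_h$ by rank at most $|h|$. For fixed $h,l$, we thus have $m_{hl}=\int e^{ih\omega-il\omega'}d\mu_n+o(1)$, where $\mu_n$ gives mass $E|f_j^*\Delta f_k|^2/n$ to $(\omega_k,\omega_j)$.

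The total mass $E[\operatorname{tr}\Delta^2]/n$ is bounded, and it is at least $\eta$. Indeed, on the part of the span of $Z_A$ orthogonal to $Z_B$, which has dimension $|A\setminus B|$, we have $M_Au=0$ and $u'M_Bu\ge\|u\|^2$.

Every subsequence has a further subsequence along which $\mu_n$ converges weakly to some $\mu$, and $F_R$ converges uniformly to some $F_\infty$. By (D.5), $\mu$ has a density. The function $\operatorname{tr}\{F_\infty(\omega)F_\infty(\omega')\}$ is nonnegative and real analytic, with average $|R|$. It is therefore positive almost everywhere. The limit of (D.4) is twice its integral against $\mu$, and so is positive.

**Step 5: studentization.** Lemma A.4 gives $\|\Lambda^{-1}\|=O_p(1)$. By (C.2), (D.1) and (D.3),

$$W_0'D_hW_0=\sum_{|l|\le H}\Lambda_{hl}s(l)+O_p(H^Cn^{-1/2}),\qquad W_1'D_hW_1=X_R'\Delta D_h\Delta X_R+O_p(H^Cn^{-1/2}),$$

uniformly in $|h|\le H$. Consequently $n\hat\sigma^2=n\tau+o_p(1)$, and the null limit follows.

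For arbitrary $\delta$, the identity $U'\hat M_BU=I$ bounds the component of $U$ orthogonal to $Z_B$. Both $\hat M_A$ and $\hat M_B$ annihilate $Z_B$, so $W_0,W_1=O_p(1)$. Hence $\hat\sigma^2=O_p(H/n)$. Theorem 2 gives $\hat\delta=\delta+O_p(n^{-1/2})$, which proves the assertion on power. ∎

### E. Proof of Theorem 4

We first check A2 for lags of a regular series. Whiten that series. The stacked covariance matrix then has eigenvalues in $[1/\kappa,C]$, and the stacked autocovariances decay geometrically. A combination with coefficients $u=(u_0',\dots,u_{\bar k}')'$ has spectral density at least $\kappa^{-1}\|\sum u_le^{il\omega}\|^2$. By the Fejér–Riesz theorem, this squared norm equals $|P(e^{i\omega})|^2$ for a polynomial $P$ of degree at most $\bar k$. Factorizing $P$ gives $\exp\langle\log|P|^2\rangle\ge4^{-\bar k}\|u\|^2$, as required.

Let the subscript $m$ refer to $m$ consecutive vectors, and put $\Psi_m(w)=\log|\Sigma_m(w)|-n\langle\log w\rangle$. The increment $\Psi_{m+1}(w)-\Psi_m(w)$ is the log-determinant of the order-$m$ prediction error covariance of the filtered series. It is nonincreasing in $m$. Taking $w=w_{k+1}$ and using (A.1), we obtain

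$$\pi_k\ge\{\Psi_k(w)-\Psi_k\}+\{\Psi_{k+2}(w)-\Psi_{k+2}\}\ge n\|w_{k+1}-w_k\|_2^2/C.\tag{E.1}$$

In particular, $\pi_k\ge0$.

Now let $y_t$ be a VAR of order $k_*\le k$. If $k_*=0$, then $\pi_k=\theta=0$, so assume $k_*\ge1$. For $m\ge k_*$ and $h\ge0$, the stacked autocovariance is $\Pi_m^h\Sigma_m$, where $\Pi_m$ is the companion matrix of size $mp$. Therefore

$$\operatorname{tr}\{\Sigma_m^{-1}F_m(\omega)\}=mp+2\sum_{h\ge1}a_h\cos h\omega,\qquad|a_h|\le Cp\rho^h.\tag{E.2}$$

Thus $\theta\to0$ if and only if every $a_h$ is $o(n)$. Note also that $\log|\Sigma_m|$ is affine in $m\ge k_*$.

**Upper bounds.** For $v=1$ and the constant $g=1-mp/n$, (E.2) gives $\|e(g)\|_2\le C\theta$. By (A.1), $0\le\log|\Sigma_m|-\Psi_m\le Cn\theta^2$. Hence $\pi_k\le Cn\theta^2$.

By (3), each $w\in\{w_k,w_{k+1},w_{k+2}\}$ satisfies $\|w-1\|_\infty\le Cp/n$. For these $w$ and $m=k,k+1,k+2$, Taylor's formula gives

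$$\Psi_m(w)-\log|\Sigma_m|=\langle(w-1)\operatorname{tr}(\Sigma_m^{-1}F_m)\rangle-n\langle\log w\rangle+O(p^3/n^2).$$

By (E.2), the main term does not depend on $m$. Minimizing over the three weights proves $\pi_k\le Cp^3/n^2$.

**The converse.** By (E.1), it suffices to prove

$$\|w_{k+1}-w_k\|_2\to0\quad\Longrightarrow\quad\theta\to0.\tag{E.3}$$

Assume the left side and put $w=w_{k+1}$. Equation (3) gives, in $L^2$,

$$1/w=1-mp/n+\operatorname{tr}\{\Sigma_m(w)^{-1}F_m\}/n+o(1),\qquad m=k,k+1.\tag{E.4}$$

Write the whitened $k$-lag state as $\zeta_t=\Pi\zeta_{t-1}+\Xi\varepsilon_t$, with standardized innovations. Then $\Pi\Pi'+\Xi\Xi'=I$ and $\|\Pi^h\|\le C\rho^h$. For $m=k+1$, use the coordinates $(\varepsilon_t,\zeta_{t-1})$, whose covariance matrix is $I$.

The filtered $\varepsilon_t$ has covariance matrix $\langle w\rangle I=I$. Let $\beta$ be its regression coefficient on the filtered $\zeta_{t-1}$. Average the two equations (E.4) over $\omega$ and subtract. Block inversion gives

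$$p+o(n)=\operatorname{tr}\big[\{I-\beta\Sigma_k(w)\beta'\}^{-1}(I+\beta\beta')\big]\ge p+\|\beta\|_F^2.$$

Thus $\|\beta\|_F=o(\sqrt n)$. The filtered series satisfies the same state equation, so

$$\Sigma_k(w)-I=\Pi\{\Sigma_k(w)-I\}\Pi'+\Xi\beta\Sigma_k(w)\Pi'+\Pi\Sigma_k(w)\beta'\Xi'.$$

Iteration gives $\|\Sigma_k(w)-I\|_F=o(\sqrt n)$. Equations (E.2) and (E.4) now yield

$$1/w=1+\frac2n\sum_{h\ge1}a_h\cos h\omega+o(1).$$

Therefore $\langle(w-1)^2/w\rangle=\langle1/w\rangle-1\to0$. Hence $w\to1$ in $L^2$, and the last display gives $\theta\to0$. ∎

### F. Proofs of Corollaries 1 and 2

For part 1 of Corollary 1, apply (E.3) along subsequences. This gives $\liminf\|w_{k+1}-w_k\|_2>0$, and then $\liminf\pi_k/n>0$ by (E.1). Theorem 1 for independent observations shows that Wilks' critical value is $b_k+O(1)$. The first claim follows from (8).

By (3), the functions $w_m$ have uniformly bounded derivatives. Hence some Fourier coefficient of $w_k-w_{k+1}$, at a bounded index $h\ge1$, stays away from zero. Give $x_t$ the spectral density $f=1\pm\frac12\cos h\omega$, with the sign of that coefficient. By (4) and (5), the statistic for adding $x_{t-1}$ is

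$$\log\frac{n-kp}{n-(k+1)p}+\log\frac{\langle fw_k\rangle}{\langle fw_{k+1}\rangle}+O_p(n^{-1/2}).$$

The critical value is the first term plus $O(n^{-1/2})$, while the second term is bounded below by a positive constant. This proves part 1.

Part 2 follows by summing (8). For part 3, we have $b_k+\pi_k=(p^2/n)\{1+O(p/n)\}$ when $k\ge k_*$. For small $c$, this is below $2p^2/n$ by a positive multiple of $n$.

For Corollary 2, apply Theorem 2. In CCA, the difference between the criteria at $j$ and $j_*$ is

$$\delta_j+\alpha_n(|j|-|j_*|)+O_p(n^{-1/2}).$$

In the VAR, the difference between the criteria at $k$ and $k_*$ is

$$\log(|\Omega_k|/|\Omega_{k_*}|)+\alpha_n(k-k_*)+O_p(1).$$

For an overspecified model, the first term vanishes and the penalty dominates. For an underspecified model, the first term dominates by assumption. There are finitely many candidates, so consistency follows. ∎
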